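# Minimax estimation of the integral of a power of a density in an arbitrary basis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider estimation of $\int f^p$, for an integer $p\ge3$, from a sample of size $n$. The density $f$ is bounded, and its projection on the first $k$ elements of a given orthonormal basis is within $O(k^{-\beta})$ of $f$ in $L_q$, where $2\le q\le\infty$. If these projections are uniformly bounded, the minimax root mean square error in the least favourable basis has exact order $n^{-\min\{1/2,\,\beta/(\beta+c)\}}$, with $c=\max\{1/4,(p-1)/(pq)\}$. In particular, uniform approximation gives the Hölder rate in every basis. For $q=2$ and $p=3$ the bound on the projections can be dropped, which gives the exact worst-case rate for bounded classes with $L_2$ Kolmogorov widths $O(k^{-\beta})$. For $q=2$, $p\ge4$ and $\beta\le(p-1)/(2p)$, dropping it makes the worst-case rate slower by a power of $n$.

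**AMS subject classifications:** Primary 62G05, 62G20; secondary 41A46

**Keywords and phrases:** Nonlinear functional; Projection kernel; Kolmogorov width; U-statistic

## 1. Introduction

Let $Z_1,\dots,Z_n$ be independent observations from a density $f$ on $[0,1]^d$, and let $p\ge2$ be a fixed integer. The parameter of interest is $\psi(f;p)=\int f^p$. Its minimax risk over a class $\mathcal F$ is
$$R_n(\mathcal F)=\inf_{T_n}\sup_{f\in\mathcal F}\big(\mathrm E_f(T_n-\psi(f;p))^2\big)^{1/2}.$$
For a regularity index $\beta>0$, the rates that we meet have the form
$$r_n(c)=n^{-\min\{1/2,\ \beta/(\beta+c)\}},\tag{1.1}$$
so that $c$ is the regularity at which the parametric rate sets in.

For a Hölder ball of order $\alpha$ and $\beta=\alpha/d$, the rate is $r_n(1/4)$ for every $p$. This is the outcome of [1], [2], [6], [7] and [13]. In the last of these, Tchetgen, Li, Robins and van der Vaart replace the Haar basis of [6] by projection kernels that satisfy a moment condition and an approximation condition. This suggests a question: how well can $\psi(f;p)$ be estimated if we know the rate at which $f$ is approximated in some basis, but the basis itself is arbitrary?

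We give the exact worst-case rate for bounded densities with bounded projections, when the approximation is measured in $L_q$, $q\ge2$. For $\beta\le1/4$, the Hölder rate holds in all bases if and only if $q\ge4(1-1/p)$. We then take $q=2$ and remove the bound on the projections, which leaves an assumption on Kolmogorov widths. The cubic functional is unaffected: its worst-case rate is $r_n(1/3)$. For every $p\ge4$ the threshold for the parametric rate strictly increases, and we bound it on both sides without determining it.

Later work on powers of a density concerns adaptation with wavelet kernels [9] and Nikolskii classes [4], and uses local smoothness. General bases appear in [7], for $p=2$ and, under further conditions, for other functionals at the parametric rate. Widths are used in [5] for functionals that are smooth on a Hilbert space, which $\int f^p$ is not when $p\ge3$. We know of no earlier sharp rate for $p\ge3$ in an arbitrary basis.

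Several of our tools are borrowed. The expansion around a preliminary estimator is from [2], hyperbolic truncation is from [11], and an unsmoothed argument is used in [4]. The lower bounds combine the mixtures of [2], [12] with moment matching as in [8], [4].

Section 2 defines the models and Section 3 recalls the quadratic case. The results are stated in Section 4 and proved in Section 5. We write $a\lesssim b$ for an inequality up to a constant that does not depend on $n$, $f$ or the basis, and $a\asymp b$ if also $b\lesssim a$.

## 2. Projections

Let $e=(e_1,e_2,\dots)$ be a known orthonormal basis of $L_2[0,1]^d$, and let $K_k$ be the projection with kernel $K_k(z,u)=\sum_{i\le k}e_i(z)e_i(u)$. Fix $\beta>0$, $M\ge2$ and $2\le q\le\infty$. The class $\mathcal F_q(e)$ consists of the densities with
$$\|f\|_\infty\le M,\qquad \|f-K_kf\|_q\le Mk^{-\beta}\quad(k\ge1).\tag{2.1}$$
Its subclass $\mathcal F^b_q(e)$ is defined by the further requirement
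$$\|K_kf\|_\infty\le2M\quad(k\ge1).\tag{2.2}$$
For $q=\infty$ the two classes coincide.

The class $\mathcal F_2(e)$ has an intrinsic meaning. The $k$th Kolmogorov width of a class $\mathcal F$ is the infimum, over $k$-dimensional spaces $S$, of $\sup_{f\in\mathcal F}\inf_{g\in S}\|f-g\|_2$. The widths of $\mathcal F_2(e)$ are $O(k^{-\beta})$. Conversely, a uniformly bounded class of densities with such widths lies in $\mathcal F_2(e)$ for some $e$ and $M$. To see this, orthonormalize nearly optimal spaces of dimensions $1,2,4,\dots$, inserting one member of a complete system after each.

The analysis in [13] assumes (2.1) with $q=\infty$, together with
$$\int\prod_{s=1}^mK_{k_s}(z,z)\,dz\lesssim\prod_{s=1}^mk_s.\tag{2.3}$$
In an arbitrary basis only the case $m=1$ is available.

The proof in [13] also applies the approximation bound to $f^{p-1}$, as is legitimate for Hölder functions. It is remarked there that the estimator keeps its rate on any class with the same approximation property. Without a condition on $f^{p-1}$ this is not so.

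**Example 2.1.** Let $\varepsilon_0,\varepsilon_1,\dots$ be the Rademacher functions, and put
$$e_1=1,\qquad e_2=\varepsilon_0\Big(1+\sum_{l\ge2}l^{-2}\varepsilon_{2^l}\Big)^{1/2},\qquad e_i=\varepsilon_i\quad(i\ge3).$$
This orthonormal system is uniformly bounded, so its kernels satisfy (2.3). Let $\beta\le1/4$, and let $i=2^l\asymp n^{2/(1+4\beta)}$ be the first power of two above the three truncation levels of [13]. The density $f=1+(e_2+i^{-\beta}e_i)/4$ satisfies (2.1) with $q=\infty$. Its three projections all equal $1+e_2/4$, so for $p=3$ the estimator has mean $\int(1+e_2/4)^3$. The absolute bias is at least
$$\tfrac3{64}\,i^{-\beta}l^{-2}\asymp r_n(1/4)^{1/2}(\log n)^{-2}.$$

A different estimator is therefore needed, even under (2.3).

## 3. Quadratic functional

For $p=2$ the basis plays no role (cf. [7]). The U-statistic with kernel $K_k$ has absolute bias $\|f-K_kf\|_2^2$. Because $\iint K_k^2=k$, its variance is $O(1/n+k/n^2)$. Thus $R_n(\mathcal F_2(e))\lesssim r_n(1/4)$.

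For larger $p$ the kernels may lack higher moments, and we use the median of means [10]. Suppose that $2r+1$ independent estimators have mean $\mu$ and variance at most $\sigma^2$. If their median $\tilde\mu$ deviates from $\mu$ by more than $x\sigma$, then so do $r+1$ of them, which has probability at most $2^{2r+1}x^{-2r-2}$. Hence
$$\mathrm E|\tilde\mu-\mu|^{2r}\lesssim\sigma^{2r}.\tag{3.1}$$

This gives a benchmark for every $p$. Divide half of the sample into five parts. Let $\hat f$ be the pointwise median of the five empirical projection estimators, clipped to $[0,M]$. By (3.1) and Minkowski's inequality, $(\mathrm E\|\hat f-f\|_2^4)^{1/2}\lesssim k/n+k^{-2\beta}$. Now
$$\psi(f;p)=\int\hat f^p+p\int\hat f^{p-1}(f-\hat f)+O(\|f-\hat f\|_2^2),$$
and the other half estimates the linear term at rate $n^{-1/2}$. Optimizing over $k$ gives
$$R_n(\mathcal F_2(e))\lesssim r_n(1/2).\tag{3.2}$$

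## 4. Main results

Define
$$c_{p,q}=\max\Big\{\frac14,\ \frac{p-1}{pq}\Big\},\qquad c_p^*=\frac12-\frac1{\lfloor(p+2)^2/4\rfloor}.$$

**Theorem 4.1.** *Let $p\ge3$, $2\le q\le\infty$ and $\beta>0$. For every orthonormal basis $e$,*
$$R_n(\mathcal F_q^b(e))\lesssim r_n(c_{p,q}),$$
*with a constant depending only on $p,q,\beta,M$. There is a basis, not depending on $n$, for which the reverse inequality holds.*

The case $q=\infty$ shows that the approximation condition of [13] alone yields the Hölder rate. Neither (2.3) nor a condition on $f^{p-1}$ is required.

**Theorem 4.2.** *Let $\beta>0$.*

(i) *If $p=3$, then $R_n(\mathcal F_2(e))\lesssim r_n(1/3)$ for every orthonormal basis, and the reverse inequality holds for some basis.*

(ii) *If $p\ge4$ and $0<c<c_p^*$, then $R_n(\mathcal F_2(e))\gtrsim r_n(c)$ for some basis.*

*The bases in the lower bounds do not depend on $n$.*

Thus, for uniformly bounded classes, widths $O(k^{-\beta})$ guarantee the parametric rate for $\int f^3$ exactly when $\beta\ge1/3$. For $p\ge4$ we have $c_p^*>c_{p,2}$, so (2.2) cannot be removed from Theorem 4.1. For instance, the threshold for $\int f^4$ is $3/8$ with (2.2) and at least $7/18$ without it. By (3.2), the threshold without (2.2) lies in $[c_p^*,1/2]$, an interval of length $O(p^{-2})$. We do not know its exact value.

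The estimator of Theorem 4.1 expands the functional into integrals of products of $j\le p$ factors. Of these, $j-1$ are projections of ranks $k_1,\dots,k_{j-1}$, and the last is estimated without smoothing. We omit the set, of measure $O(V)$, on which some $K_{k_i}(z,z)$ exceeds roughly $k_i/V$. This costs a bias $O(V)$ and leaves a leading variance of about $k_1\cdots k_{j-1}/(n^jV^{j-2})$. Choosing $V$ separately for each product gives an error of about
$$(k_1\cdots k_{j-1})^{1/j}/n,$$
whatever the basis. A product is estimated only if this error is smaller than the a priori bound on its size.

## 5. Proofs

We begin with three lemmas. In the first two, $\mathcal F$ is $\mathcal F_q^b(e)$ or $\mathcal F_2(e)$, with $q=2$ in the latter case. We may assume that $n$ is large.

Write $P_l=K_{2^l}$ for $l\ge0$, and $P_{-1}=0$. For $2\le j\le p$ define $s_j,t_j,\rho_j$ by
$$s_j=\beta\min(j,q),\qquad \rho_j=2^{-s_jt_j}=2^{t_j(1-1/j)}/n.$$
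Then $\rho_j=n^{-\beta/(\beta+c_j)}$ with $c_j=(1-1/j)/\min(j,q)$. Since $(j-1)/j^2\le1/4=c_2$, we have $\max_jc_j=c_{p,q}$. Put
$$\omega_l=1+\min_j|l-t_j|,\qquad \gamma_l=2^l\omega_l^3,\qquad w(z)=1+\sum_{l\ge0}\frac{P_l(z,z)}{2^l\omega_l^2},\qquad u_l=\frac{\gamma_lw}{n}.$$
These definitions give
$$\int w\lesssim1,\qquad \frac{P_l(z,z)}n\le\frac{u_l(z)}{\omega_l},\qquad u_l\lesssim u_{l'}\quad(l\le l').\tag{5.1}$$
Split the sample into $3p+1$ parts of size $\lfloor n/(3p+1)\rfloor$.

**Lemma 5.1.** *There is an estimator $\hat f\in\mathcal F$, based on $2p+1$ parts, such that $h=f-\hat f$ and $W=1+\sup_l(P_lh)^2/u_l$ satisfy, for some $\eta>0$,*
$$\mathrm E\int W^pw\lesssim1,\qquad \mathrm E\|h\|_2^2\lesssim n^{-\eta}.$$

**Proof.** Let $\tilde f_l(z)$ be the median of the averages of $P_l(z,Z_i)$ over these parts. Set
$$S(g)=\Big(\int\sup_l\frac{|P_lg-\tilde f_l|^{2p}}{u_l^p}\,w\Big)^{1/(2p)}.$$
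By (3.1) and (5.1), $\mathrm ES(f)^{2p}\lesssim\sum_l\omega_l^{-p}\int w\lesssim1$. Since $|P_lg(z)|^2\le P_l(z,z)\|g\|_2^2$, the map $S$ is continuous on $L_2$.

Let $\hat f$ be the first member of a fixed $L_2$-dense sequence in $\mathcal F$ with $S(\hat f)\le\inf_{\mathcal F}S+1$. Then $S(\hat f)\le S(f)+1$, and the triangle inequality gives the first claim. For the second, take $2^l\asymp\sqrt n$ in
$$\|h\|_2^2\lesssim\frac{\gamma_l}n\int Ww+2^{-2\beta l}.\qquad\blacksquare$$

Let $\xi_1,\dots,\xi_p$ be the empirical measures of the remaining parts, each minus the measure with density $\hat f$. For a kernel $A$ write $A\xi_i(z)=\int A(z,u)\,d\xi_i(u)$. Given $\hat f$, every $y\in L_2$ satisfies
$$\mathrm E\Big(\int y\,d\xi_i-\int yh\Big)^2\lesssim\frac{\|y\|_2^2}n.\tag{5.2}$$

**Lemma 5.2.** *Let $2\le j\le p$ and $l_1\le\dots\le l_{j-1}$, and let $A_i$ be $P_{l_i}$ or $P_{l_i}-P_{l_i-1}$. Let $B$ be a linear combination, with bounded coefficients, of the identity and at most two of the $P_l$. Let $g$ depend on the data only through $\hat f$, with $\|g\|_\infty\lesssim1$. If $j\ge3$, assume that $\|Bh\|_\infty\lesssim1$ and that $g=0$ on $\{w>1/V\}$, for some $V>0$. Then*
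$$I=\int g\,(Bh)\prod_{i<j}A_ih,\qquad \hat I=\int B\Big(g\prod_{i<j}A_i\xi_i\Big)\,d\xi_j$$
*satisfy*
$$\mathrm E(\hat I-I)^2\lesssim\frac{\gamma_{l_1}\cdots\gamma_{l_{j-1}}}{n^jV^{j-2}}+\frac1n\sum_{i<j}\mathrm E\int(Bh)^2\prod_{s<j,\ s\ne i}\big(1+(A_sh)^2\big).\tag{5.3}$$

**Proof.** Condition on $\hat f$. The functions $X_i=A_i\xi_i$ are independent, and by (5.1), pointwise,
$$\mathrm EX_i^2\lesssim(A_ih)^2+u_{l_i}\lesssim Wu_{l_i}.$$
Put $Y=g\prod_{i<j}X_i$ and $Y_i=g(Bh)\prod_{s<i}X_s\prod_{i<s<j}A_sh$. The operators are self-adjoint, so replacing $\xi_j,\dots,\xi_1$ successively by $h$ gives
$$\hat I-I=\int BY\,(d\xi_j-h\,dz)+\sum_{i<j}\int A_iY_i\,(d\xi_i-h\,dz).$$
By (5.2), the second moment is $\lesssim n^{-1}\int(\mathrm EY^2+\sum_i\mathrm EY_i^2)$. Next,
$$\mathrm EY^2\lesssim\Gamma:=g^2W^{j-1}\prod_{i<j}u_{l_i}\lesssim\frac{\gamma_{l_1}\cdots\gamma_{l_{j-1}}}{n^{j-1}V^{j-2}}\,W^pw.$$

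If $j=2$, then $Y_1^2\lesssim(Bh)^2$. Let $j\ge3$. Where $u_{l_i}\ge1$ we have $(Bh)^2\lesssim Wu_{l_i}$, and so $\mathrm EY_i^2\lesssim\Gamma$. Where $u_{l_i}<1$ we have $u_{l_s}\lesssim1$ for $s<i$, and so
$$\mathrm EY_i^2\lesssim(Bh)^2\prod_{s\ne i}\big(1+(A_sh)^2\big).$$
It remains to integrate and apply Lemma 5.1. ■

For the lower bounds we may take $d=1$, since the cubes are isomorphic as measure spaces. Let $\Omega$ be a finite set with the uniform probability measure. Take $J$ disjoint cells of measure $V/J$ and divide each into $|\Omega|$ equal pieces, so that a function on $\Omega$ defines a function on each cell.

Let $H^+,H^-$ be random functions on $\Omega$ with $|H^\pm|\le1/2$ and $\int_\Omega H^\pm=0$. Let $f^\pm$ equal 1 plus an independent copy of $H^\pm$ on each cell, and 1 elsewhere. Define
$$D_r=\mathrm E(H^+)^{\otimes r}-\mathrm E(H^-)^{\otimes r},\qquad \theta=\Big|\mathrm E\int_\Omega(1+H^+)^p-\mathrm E\int_\Omega(1+H^-)^p\Big|,\qquad\lambda=\frac{nV}J.$$

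**Lemma 5.3.** *There is $\epsilon_0>0$, depending only on $p$, such that $R_n(\mathcal F)\gtrsim V\theta$ whenever $f^\pm\in\mathcal F$ almost surely, $\lambda\le1$, and*
$$J\sum_{r\ge1}\frac{(2\lambda)^r}{r!}\|D_r\|_2^2\le\epsilon_0,\qquad J\theta^2\ge1/\epsilon_0.\tag{5.4}$$

**Proof.** The allocation of observations to cells has the same law under all the densities. Given the allocation, the cells are independent under both mixtures. The $\nu$ observations in a cell have joint density $\mathrm E\prod_{i\le\nu}(1+H^\pm(z_i))\ge2^{-\nu}$.

The difference of these two densities is the orthogonal sum of the $D_{|A|}(z_A)$ over nonempty $A\subset\{1,\dots,\nu\}$. Their squared Hellinger distance is thus at most $2^\nu\sum_r\binom\nu r\|D_r\|_2^2$. Since $\nu$ is binomial,
$$\mathrm E\,2^\nu\binom\nu r=\binom nr\Big(\frac{2V}J\Big)^r\Big(1+\frac VJ\Big)^{n-r}\le3\,\frac{(2\lambda)^r}{r!}.$$
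By subadditivity over the cells, the squared Hellinger distance between the mixtures is at most $3\epsilon_0$.

The means $\mathrm E\psi(f^\pm;p)$ differ by $V\theta$. Hence, under one of the mixtures, any estimator is at $L_2$-distance $\gtrsim V\theta$ from the corresponding mean. The standard deviation of $\psi(f^\pm;p)$ is $\lesssim V/\sqrt J\le\sqrt{\epsilon_0}\,V\theta$, and the triangle inequality completes the proof. ■

**Proof of Theorem 4.1.** *Upper bound.* Expand
$$\psi(f;p)=\sum_{j=0}^p\int g_jh^j,\qquad g_j=\binom pj\hat f^{p-j}.\tag{5.5}$$
The term $j=0$ is known, and $\int g_1\,d\xi_1$ estimates the term $j=1$ at rate $n^{-1/2}$. It suffices to estimate each term $j\ge2$ with root mean square error $\lesssim\rho_j+n^{-1/2}$.

Let $\Delta_l=(P_l-P_{l-1})h$. By (2.1) and (2.2), the functions $\Delta_l$ and $h-P_lh$ are uniformly bounded, and their $L_j$-norms are $\lesssim2^{-ls_j/j}$. Expand $h^j=(\sum_l\Delta_l)^j$ and group the terms by their $j-1$ smallest indices $\tau=(l_1\le\dots\le l_{j-1})$. This gives $\int g_jh^j=\sum_\tau I_\tau$, where
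$$I_\tau=\int g_j\,(B_\tau h)\prod_{i<j}\Delta_{l_i},\qquad B_\tau h=a_\tau\Delta_{l_{j-1}}+a'_\tau(h-P_{l_{j-1}}h),$$
and $a_\tau,a'_\tau\le j!$ are multinomial coefficients.

Let $\bar l$ be the average of $l_1,\dots,l_{j-1}$, and put $x=\bar l-t_j$ and $y=l_{j-1}-\bar l\ge0$. Note that
$$\max_i|l_i-t_j|\le|x|+(j-1)y.\tag{5.6}$$
By Hölder's inequality,
$$|I_\tau|\lesssim b_\tau:=\rho_j2^{-s_j(x+y/j)}.$$
Also define
$$V_\tau:=\frac{(\gamma_{l_1}\cdots\gamma_{l_{j-1}})^{1/j}}n\lesssim\rho_j2^{x(1-1/j)}(1+|x|+y)^3.$$

If $V_\tau>b_\tau$, estimate $I_\tau$ by zero. For the finitely many other $\tau$, use Lemma 5.2 with $V=V_\tau$, taking $g=g_j$ if $j=2$ and $g=g_j1\{w\le1/V_\tau\}$ if $j\ge3$. By Markov's inequality the indicator changes $I_\tau$ by $O(V_\tau)$. The right side of (5.3) is $\lesssim V_\tau^2+2^{-2\beta l_{j-1}}/n$. The total root mean square error is therefore
$$\lesssim\sum_\tau\min(V_\tau,b_\tau)+n^{-1/2}\sum_\tau2^{-\beta l_{j-1}}.$$

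The second sum converges. For the first, the function $\min\{x(1-1/j),-s_j(x+y/j)\}$ is continuous, positively homogeneous, and negative on $\{y\ge0\}\setminus\{0\}$. It is thus at most $-\epsilon(|x|+y)$ for some $\epsilon>0$. In view of (5.6), the first sum is $O(\rho_j)$.

*Lower bound.* If $\beta\ge c_{p,q}$, take the Haar basis. The usual two-point argument with the densities $1+ae_2$, for $a=1/4$ and $a=1/4+n^{-1/2}/8$, gives $R_n\gtrsim n^{-1/2}$.

If $\beta<c_{p,q}=1/4$, use the Haar basis and the construction of [2]. Take $V=1$, dyadic cells and $H^-=0$. Let $H^+$ be $a(1,-1)$ times a random sign, where $a=(2J)^{-\beta}/2$. Then (2.1) and (2.2) hold, $\theta\ge a^2$, and the first expression in (5.4) is $\lesssim n^2a^4/J$. Taking $J$ of the order of a large multiple of $n^{2/(1+4\beta)}$ gives $R_n\gtrsim r_n(1/4)$.

In the remaining case $\beta<c_{p,q}=(p-1)/(pq)$. We need two objects, which will be used again.

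- The function $\varphi=(1,-\frac12,-\frac12)$ on $\{1,2,3\}$ has $\int\varphi=0$ and $\int\varphi^p>0$.
- For any $L\ge p$ there are probability measures $\pi^\pm$ on $[0,1/2]$ whose moments of orders $r\le L$ differ exactly when $r=p$. Indeed, a Vandermonde system gives a signed measure with moments $1\{r=p\}$ for $0\le r\le L$, and we normalize its positive and negative parts.

For each $v\ge1$ take a block of $J=2^v$ cells of total measure $V=\epsilon J^{-q\beta}$. For small $\epsilon$ the blocks can be chosen disjoint. List the normalized copies of $\varphi$ on the cells, block by block. Let $e$ start with the constant function and then alternate between this list and a basis of the remaining orthogonal complement. Block $v$ is then complete by index $4J$.

On block $v$ let $H^\pm=\zeta^\pm\varphi$, with $\zeta^\pm\sim\pi^\pm$ and $L=p$. Then $|K_kf^\pm-1|\le1/2$ and, for small $\epsilon$,
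$$\|f^\pm-K_kf^\pm\|_q\le V^{1/q}1\{k<4J\}\le k^{-\beta}.$$
Moreover $\theta$ is a positive constant, and $D_r=0$ for $r<p$. Choose the first $v$ for which $J\lambda^p$ is below a sufficiently small constant. Then $nV\asymp J^{1-1/p}$, and Lemma 5.3 gives $R_n\gtrsim V\asymp r_n(c_{p,q})$. ■

**Proof of Theorem 4.2(i).** The lower bound follows from Theorem 4.1, as $c_{3,2}=1/3$. For the upper bound, the treatment of the terms $j\le2$ in (5.5) needs only $L_2$-bounds on the projections. It remains to estimate $\int h^3$, where $h$ is bounded but its projections need not be.

Write $\rho=\rho_3$ and $t=t_3$, so that $\rho=2^{-2\beta t}$ and $2^{2t}=n^3\rho^3$. The set $\{w>1/\rho\}$ contributes $O(\rho)$ to the integral and is omitted. Divide its complement into the sets
$$E_v=\{2^{-v-1}<\rho w\le2^{-v}\},\qquad 0\le v\le2\beta t.$$
The set $E_v$ has measure $\lesssim\rho2^v$.

Fix $v$ and put $a=\lceil t-v/(2\beta)\rceil\ge0$. Let $\Delta'_a=P_ah$, and $\Delta'_l=\Delta_l$ for $l>a$. Since
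$$\|1_{E_v}P_ah\|_2\le\|1_{E_v}h\|_2+\|h-P_ah\|_2\lesssim2^{-\beta a},$$
we have $\|1_{E_v}\Delta'_l\|_2\lesssim2^{-\beta l}$ for all $l\ge a$. Hence
$$\int_{E_v}h^3=\sum_{l,l'\ge a}\int_{E_v}h\Delta'_l\Delta'_{l'},$$
with terms of order at most $2^{-\beta(l+l')}$.

Omit the terms with $l+l'>2t+v/2$. There are $s-2a+1$ pairs with sum $s$, so the omitted terms total $\lesssim\rho(1+v)2^{-\beta v/2}$.

There remain $O((1+v)^2)$ pairs, all with $\omega_l,\omega_{l'}\lesssim1+v$. Estimate each by Lemma 5.2, with $j=3$, $g=1_{E_v}$, $V=\rho2^v$ and $B$ the identity. The mean square error is
$$\lesssim\frac{2^{2t+v/2}(1+v)^6}{n^3\rho2^v}+\frac{\mathrm E\|h\|_2^2}n\lesssim\rho^22^{-v/2}(1+v)^6+n^{-1-\eta}.$$
Summing the omitted terms and the root mean square errors over all pairs and all $v$ gives $O(\rho+n^{-(1+\eta)/2}\log^3n)$, which is $O(r_n(1/3))$. ■

**Proof of Theorem 4.2(ii).** For $\beta\ge c$ the Haar basis suffices, so assume $\beta<c<1/2$. Put
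$$t=\lfloor p/2\rfloor+1,\qquad p^*=t(p+2-t)/2.$$
Then $3\le t\le p-1$ and $c_p^*=(1-1/p^*)/2$. We construct a function of $p$ variables that equals 1 on the diagonal and has a small $L_2$-norm, yet is a mixture of products of bounded, well approximated functions.

*The characters.* Let $Q=4^v$. Among the polynomials $z(x)=a_1x+a_2x^3+\dots+a_tx^{2t-1}$ over the field $\mathbb F_Q$, choose an additive subgroup $G$ of size $m=Q^{t/2}$, and give it the uniform probability measure. Each $x\in\mathbb F_Q$ defines a character $\chi_x(z)=(-1)^{\mathrm{Tr}\,z(x)}$ of $G$, where Tr is the trace to $\mathbb F_2$.

The Weil–Carlitz–Uchiyama bound [3] states that $|\sum_x(-1)^{\mathrm{Tr}\,z(x)}|\le(\deg z-1)\sqrt Q$ when $\deg z$ is odd. Therefore
$$\kappa:=\frac1Q\sum_x\chi_x=\delta+b,\qquad\text{where }\ \delta=1_{\{0\}},\quad b(0)=0,\quad\|b\|_\infty\le2t/\sqrt Q.$$
For $A\subset\{1,\dots,p\}$ define, on $G^p$,
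$$U_A(z_1,\dots,z_p)=\sum_{y\in G}\prod_{i\in A}b(z_i+y)\prod_{i\notin A}\delta(z_i+y),\qquad U=\sum_{|A|<t}U_A.$$

The function $U$ is symmetric, and it equals 1 on the diagonal because $b(0)=0$. If $|A|=a<t$, then $U_A$ vanishes unless the coordinates outside $A$ coincide, and $|U_A|\lesssim Q^{-a/2}$. Thus
$$\|U\|_2^2\lesssim\max_{a<t}m^{a+1-p}Q^{-a}=m^{t-p}Q^{1-t}=Q^{1-p^*}.\tag{5.7}$$

*The mixture representation.* Since $\kappa=\delta+b$, we also have
$$U=\sum_{y\in G}\prod_{i=1}^p\kappa(z_i+y)-\sum_{|A|\ge t}U_A.$$
The first term is a combination of products $\chi_{x_1}\otimes\dots\otimes\chi_{x_p}$ with coefficients $Q^{-p}\sum_y\prod_i\chi_{x_i}(y)\ge0$. These coefficients sum to $\sum_y\kappa(y)^p\lesssim1+mQ^{-p/2}\lesssim1$.

Each $U_A$ with $|A|\ge t$ is a combination of products of translates of $\delta$ and of $\tilde b=\sqrt Q\,b/(2t)$. Its coefficients are positive and sum to $m(2t/\sqrt Q)^{|A|}\lesssim1$. Consequently
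$$U=C_Q\,\mathrm E(\phi_1\otimes\dots\otimes\phi_p),\qquad C_Q\lesssim1,\tag{5.8}$$
where each random function $\phi_i$ is, up to sign, a character $\chi_x$ or a translate of $\delta$ or $\tilde b$.

All these functions are bounded by 1, so evaluation on the diagonal gives $C_Q\ge1$. They also lie within squared $L_2$-distance $Q/m$ of $\mathcal S=\operatorname{span}\{\chi_x\}$, because translates of $\kappa$ belong to $\mathcal S$ and $\|\delta\|_2^2=1/m$.

*The priors.* Fix $L\ge p$ with $(1-1/L)c_p^*\ge c$. Take independent random signs $\sigma_1,\dots,\sigma_p$, independent of the $\phi_i$, and let $\sigma$ be their product. Given all these variables, let $\zeta^\pm$ have law $\pi^{\pm\sigma}$. On $\Omega=G\times\{1,2,3\}$ put
$$H^\pm=\zeta^\pm\,\Phi\otimes\varphi,\qquad\Phi=\frac1p\sum_{i=1}^p\sigma_i\phi_i.$$
If $\mu_r$ is the difference of the $r$th moments of $\pi^+$ and $\pi^-$, then
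$$D_r=\mu_r\,\mathrm E(\sigma\Phi^{\otimes r})\otimes\varphi^{\otimes r}.$$
Hence $D_r=0$ for $r\le L$, $r\ne p$. By (5.8) and the symmetry of $U$,
$$D_p=\frac{\mu_p\,p!}{p^pC_Q}\,U\otimes\varphi^{\otimes p}.$$
Restriction to the diagonal shows that $\theta\gtrsim1$. Take $J=Q^{p^*-1}$. By (5.7), if $\lambda\le J^{-1/L}$, the first expression in (5.4) is
$$\lesssim\lambda^p+J\lambda^{L+1}\lesssim J^{-1/L}.\tag{5.9}$$

*The basis.* For each $v\ge1$ take a block of $J$ cells of total measure $V=\epsilon(JQ)^{-2\beta}$, the blocks being disjoint. Form three orthonormal lists:

1. bases of $\mathcal S\otimes\varphi$ on the cells, block by block;
2. bases of $\mathcal S^\perp\otimes\varphi$ on the cells, block by block;
3. a basis of the orthogonal complement of these two lists and the constants.

Let $e$ start with the constant function and then cycle through the lists. Both $JQ$ and $Jm$ grow geometrically in $v$. So, for a constant $C$, the first list for block $v$ is complete by index $CJQ$ and the second by index $CJm$. For the densities built on that block,
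$$\|f^\pm-K_kf^\pm\|_2^2\le\begin{cases}V,&k<CJQ,\\ VQ/m,&CJQ\le k<CJm,\\0,&k\ge CJm.\end{cases}$$
Since $2\beta<1$, we have $VQ/m\le\epsilon(Jm)^{-2\beta}$. Thus $f^\pm\in\mathcal F_2(e)$ for small $\epsilon$.

Finally, choose the first $v$ with $\lambda\le J^{-1/L}$. Then
$$nV\asymp J^{1-1/L}\asymp V^{-(1-1/L)c_p^*/\beta}.$$
By (5.9) and Lemma 5.3, $R_n(\mathcal F_2(e))\gtrsim V\gtrsim n^{-\beta/(\beta+c)}$. ■
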